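# A short convergence proof for a three-term projection method for Lipschitz monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of the global convergence theorem for Cao's three-term Dai-Yuan projection method. The assumptions are those of the original theorem: the mapping is monotone and Lipschitz continuous on $\mathbb{R}^n$, and the constrained equation has a solution. The proof shows that, from the second iterate on, the residual is at most a constant times the longer of two consecutive projection steps. It uses neither the sufficient descent theorem nor the boundedness of the iterates, and it needs no subsequences or argument by contradiction. It also gives a stronger conclusion: the residual norms are square summable.

**KEYWORDS:** nonlinear monotone equations, three-term conjugate gradient method, projection method, global convergence

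**MSC2010:** 90C30 65K05

## INTRODUCTION

We consider the constrained system

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

in which the set $\Omega\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant 0,\quad \forall\,x,y\in\mathbb{R}^n. \tag{2}$$

Constrained nonlinear systems occur in models of chemical and economic equilibrium [1, 2]. In the monotone case they can be solved by the hyperplane projection technique of Solodov and Svaiter [3], which Wang, Wang and Xu [4] adapted to convex constraints.

Gao and He [5] and Koorapetse and Kaelo [6] combined this technique with three-term conjugate gradient directions. Following them, Cao [7] built the TTMDY method on the Dai-Yuan formula [8]. The main result of that paper [7, Theorem 2] states that $\liminf_{k\to\infty}\|F(x_k)\|=0$ if $F$ is monotone and Lipschitz continuous and (1) is solvable.

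The proof in [7] first establishes sufficient descent. It then quotes from [9] a lemma on the distance to a solution and uses it to bound the iterates, the residuals and the directions. Finally, it assumes that the residuals stay away from zero and obtains a contradiction from the last rejected trial step. Recent proofs for related methods, such as those of Hamiss, Alshahrani and Syed [10], follow the same plan. General frameworks are also available [11–13]. In the version stated in [13], one must verify that

$$F(x_k)^{\mathrm T}d_k\leqslant -c_1\|F(x_k)\|^2,\qquad \|d_k\|\leqslant c_2\|F(x_k)\| \tag{3}$$

for every search direction $d_k$, with fixed $c_1,c_2>0$. Kimiaei, Shabani and Breuß [14] enforce such conditions by correcting and rescaling the directions, and obtain a best-iterate rate $O(k^{-1/2})$ for solvable Lipschitz monotone equations.

In this paper we prove Cao's theorem, under the same assumptions, without controlling every direction as in (3). We use the following alternative. If $d_k$ is close to $-F(x_k)$, then the current projection step is long compared with the residual. If it is not, then the preceding step was long. Since the steps tend to zero, so do the residuals. One application of the triangle and Cauchy-Schwarz inequalities thus replaces the sufficient descent theorem and the bounds on the iterates, residuals and directions. The algorithm is unchanged, and we refer to [7] for its numerical performance.

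Several ingredients are known. Inequality (7) is from [7], and Lemma 2 is the basic estimate of [3, 4]. Case 2 of the main proof is a form of the usual Lipschitz line search estimate, see [10, 13]. All of these are proved below. The idea that a short step brings the next direction near steepest descent goes back to Powell [15] and to Gilbert and Nocedal [16], for Polak-Ribière-type minimization methods. In that setting, Dai et al [17] showed that sufficient descent can be dispensed with. We measure closeness by relative error, as is customary for inexact gradient methods [18]. Our contribution is the two-step estimate (11) for the TTMDY method and the shorter proof that it gives.

All norms are Euclidean.

## ALGORITHM

Let $P_\Omega[x]$ be the point of $\Omega$ nearest to $x$. The map $P_\Omega$ fixes each point of $\Omega$ and satisfies

$$\|P_\Omega[x]-P_\Omega[y]\|\leqslant\|x-y\|,\quad\forall\,x,y\in\mathbb{R}^n. \tag{4}$$

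We write $F_k=F(x_k)$ and recall the method of [7].

**Algorithm 1 (TTMDY method)**

**Step 0:** Take $x_0\in\mathbb{R}^n$, $\rho\in(0,1)$, $\beta>0$, $\sigma>0$ and $r>1$. Put $k=0$ and $d_0=-F_0$.

**Step 1:** Let $\alpha_k$ be the largest trial step $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\ldots\}$ for which

$$-F(x_k+\alpha d_k)^{\mathrm T}d_k\geqslant\sigma\alpha\|d_k\|^2, \tag{5}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 2:** Terminate if $z_k$ solves (1). If it does not, put

$$x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)],\qquad \lambda_k=\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 3:** Terminate if $F_{k+1}=0$. If not, put

$$d_{k+1}=-F_{k+1}+\frac{\|F_{k+1}\|^2d_k-(F_{k+1}^{\mathrm T}d_k)\,y_k}{d_k^{\mathrm T}w_k}, \tag{6}$$

with $y_k=F_{k+1}-F_k$, $w_k=y_k+t_kd_k$ and

$$t_k=r\frac{\|F_k\|}{\|d_k\|}+\max\Big\{0,-\frac{d_k^{\mathrm T}y_k}{\|d_k\|^2}\Big\}.$$

**Step 4:** Increase $k$ by one and return to Step 1.

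As in [7], the results concern infinite sequences generated by the method, with $F_k\neq0$ for all $k$. The separate fact that the steps can always be carried out is recalled in Remark 3.

**Remark 1** Substituting $t_k$ into $w_k$ gives

$$d_k^{\mathrm T}w_k=r\|F_k\|\|d_k\|+\max\{d_k^{\mathrm T}y_k,0\}\geqslant r\|F_k\|\|d_k\|. \tag{7}$$

The next lemma is all that the convergence proof needs from formula (6).

**Lemma 1** *The directions of the TTMDY method satisfy*

$$\frac{\|d_k+F_k\|}{\|F_k\|}\leqslant\frac{\|F_k\|+\|y_{k-1}\|}{r\|F_{k-1}\|},\quad\forall\,k\geqslant1. \tag{8}$$

*Proof:* Formula (6) writes $d_k+F_k$ as a fraction. By the triangle and Cauchy-Schwarz inequalities, its numerator has norm at most $\|F_k\|\|d_{k-1}\|(\|F_k\|+\|y_{k-1}\|)$. By (7), its denominator is at least $r\|F_{k-1}\|\|d_{k-1}\|$. □

## GLOBAL CONVERGENCE

We work under the hypotheses of [7].

**Assumption A**

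(i) $F$ satisfies (2), and (1) has a solution $x^*$.

(ii) For some $L>0$, $\|F(x)-F(y)\|\leqslant L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.

Let $\delta_k=\lambda_k\|F(z_k)\|$. Since $x_k-z_k=-\alpha_kd_k$, the line search condition (5) gives

$$\delta_k\geqslant\frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}. \tag{9}$$

In particular $\lambda_k\geqslant0$, and $\delta_k$ is the length of the projection step from $x_k$ to $x_k-\lambda_kF(z_k)$.

**Lemma 2** *Under Assumption A, the TTMDY method satisfies*

$$\sum_{k=0}^\infty\delta_k^2\leqslant\|x_0-x^*\|^2\qquad\text{and}\qquad\|y_k\|\leqslant L\delta_k,\quad\forall\,k\geqslant1.$$

*Proof:* Monotonicity gives $F(z_k)^{\mathrm T}(z_k-x^*)\geqslant0$, so

$$\lambda_kF(z_k)^{\mathrm T}(x_k-x^*)\geqslant\lambda_kF(z_k)^{\mathrm T}(x_k-z_k)=\delta_k^2.$$

Using (4) and expanding the square, we get

$$\|x_{k+1}-x^*\|^2\leqslant\|x_k-x^*-\lambda_kF(z_k)\|^2\leqslant\|x_k-x^*\|^2-\delta_k^2. \tag{10}$$

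Summation proves the first claim. For $k\geqslant1$ we have $x_k\in\Omega$, so (4) gives $\|x_{k+1}-x_k\|\leqslant\delta_k$. The second claim follows from Assumption A(ii). □

We can now prove the main result, which contains [7, Theorem 2].

**Theorem 1** *Let Assumption A hold, and let $\{x_k\}$ be an infinite sequence generated by the TTMDY method. There is a constant $C$, depending only on $L,\beta,\rho,\sigma$ and $r$, such that*

$$\|F_k\|\leqslant C\max\{\delta_{k-1},\delta_k\},\quad\forall\,k\geqslant2. \tag{11}$$

*Consequently $\sum_k\|F_k\|^2<\infty$, and in particular $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof:* Fix $q\in(1/r,1)$ and a trial step $\tau=\beta\rho^i$ with $(L+\sigma)\tau\leqslant\frac12$. Let $k\geqslant2$.

*Case 1:* $\|d_k+F_k\|>q\|F_k\|$. By (8),

$$\|F_k\|+\|y_{k-1}\|>qr\|F_{k-1}\|\geqslant qr\big(\|F_k\|-\|y_{k-1}\|\big).$$

Since $qr>1$ and $\|y_{k-1}\|\leqslant L\delta_{k-1}$, this gives

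$$\|F_k\|\leqslant\frac{qr+1}{qr-1}\,L\,\delta_{k-1}.$$

*Case 2:* $\|d_k+F_k\|\leqslant q\|F_k\|$. Expanding $\|d_k+F_k\|^2\leqslant\|F_k\|^2$ gives $-F_k^{\mathrm T}d_k\geqslant\frac12\|d_k\|^2$. Hence, by Assumption A(ii),

$$-F(x_k+\tau d_k)^{\mathrm T}d_k\geqslant\big(\tfrac12-L\tau\big)\|d_k\|^2\geqslant\sigma\tau\|d_k\|^2.$$

Thus $\tau$ passes the test (5), and $\alpha_k\geqslant\tau$. The triangle inequality gives $(1-q)\|F_k\|\leqslant\|d_k\|\leqslant2\|F_k\|$, and $\alpha_k\leqslant\beta$ gives $\|F(z_k)\|\leqslant\|F_k\|+L\beta\|d_k\|$. Therefore, by (9),

$$\delta_k\geqslant\frac{\sigma\tau^2(1-q)^2}{1+2L\beta}\,\|F_k\|.$$

The two cases prove (11), and the remaining claims follow from $\sum_k\delta_k^2<\infty$. □

The proof is now complete. It does not depend on the two remarks below.

**Remark 2** Under the hypotheses of Theorem 1, inequality (11) and Lemma 2 give $\sum_{k\geqslant2}\|F_k\|^2\leqslant2C^2\|x_0-x^*\|^2$. Hence

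$$\min_{2\leqslant k\leqslant N+1}\|F_k\|\leqslant C\sqrt{2/N}\,\|x_0-x^*\|,\quad\forall\,N\geqslant1.$$

The iterates also converge to a solution, by the usual argument [3]. By (10) they have a cluster point $\bar x$, which lies in $\Omega$ and satisfies $F(\bar x)=0$ by Theorem 1. Taking $x^*=\bar x$ in (10) shows that $\|x_k-\bar x\|$ is nonincreasing, so $x_k\to\bar x$.

**Remark 3** The descent computation of [7] still serves to show that Algorithm 1 cannot break down when $F$ is continuous and $F_0\neq0$. Clearly $F_0^{\mathrm T}d_0<0$. If $F_{k-1}$, $d_{k-1}$ and $F_k$ are nonzero, then (6) and (7) give

$$F_k^{\mathrm T}d_k=-\|F_k\|^2+\frac{(F_k^{\mathrm T}d_{k-1})(F_k^{\mathrm T}F_{k-1})}{d_{k-1}^{\mathrm T}w_{k-1}}\leqslant-\big(1-\tfrac1r\big)\|F_k\|^2<0.$$

By induction, $F_k^{\mathrm T}d_k<0$ and $d_k\neq0$ at every iteration reached. By continuity, (5) holds for all small $\alpha>0$, so $\alpha_k$ exists. Finally, (5) forces $F(z_k)\neq0$, so $\lambda_k$ is defined.
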